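# Metalearning with Few Tasks Requires a Large Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A metalearner sees data from $t$ related tasks and outputs a model that can be specialized to a new task from few examples. When the tasks share a representation, one expects this model to be about as large as the representation. Aliakbarpour, Bairaktari, Brown, Smith, Srebro and Ullman (COLT 2024) obtained their best distribution-free bound on the number of tasks from a metalearner that instead keeps its whole training set. They asked whether a learner that outputs a representation can match it.

We show that no small model of any form can. Consider halfspaces over a shared linear map $\mathbb R^d\to\mathbb R^k$, with $k\ll t\ll dk$. Although the representation has only $dk$ parameters, a metalearner that reduces the cost of a new task to $o(d)$ examples must output $\Omega((dk)^2/t)$ bits. The same bound holds for the VC dimension of its output class, so it also applies to models with real weights. It holds without noise and with unlimited data from each training task.

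The bound is tight in two settings. On sparse inputs it equals the size of the training set up to a constant factor, so keeping all the data is optimal. On dense inputs with bounded scores, and polylogarithmic $k$, an overparameterized linear representation attains it up to logarithmic factors. For general finite classes the trade-off is exponential: in the worst case, a model $N$ times as large as the representation saves only a factor $\Theta(\log N)$ in tasks.

## 1 Introduction

Suppose that a service builds a classifier for each of its customers, and that the customers' problems are related. When a new customer arrives with a few labeled examples, the service can proceed in two ways. It can pool these examples with those of all earlier customers and train again, which is *multitask learning*. Or it can summarize the earlier data once in a pretrained model, discard the data, and adapt the model to each newcomer, which is how *metalearning* is normally used.

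The standard explanation of why either works is a shared representation [Bax00]. Each task is a distribution $P$ over labeled examples, drawn from a metadistribution $\mathfrak Q$. One map $h\in\mathcal H$ serves all tasks, and each task is labeled by $f\circ h$ for its own *head* $f\in\mathcal F$. The basic example is
$$
\mathcal H_{d,k}=\{x\mapsto Bx: B\in\mathbb R^{k\times d}\},\qquad
\mathcal F_k=\{z\mapsto \operatorname{sign}(\langle a,z\rangle-w): a\in\mathbb R^k,\ w\in\mathbb R\}.
$$
For constant error, a task costs $\Theta(d)$ examples in isolation and $\Theta(k)$ examples once $B$ is known.

Aliakbarpour et al. [ABB+24] showed that metalearning and multitask learning have essentially the same distribution-free sample complexity. For the classes above, $t$ training tasks bring the cost of a new task down to $O(dk/t+k)$ examples, with no assumption that the tasks are diverse. Their metalearner, however, is the first procedure above: it stores every training example and retrains. They point out this drawback and ask whether a *proper* metalearner, which outputs a member of $\mathcal H$, can achieve the same bounds.

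**The size of a metalearner's output.** A pretrained model need not be proper to be useful. It could be a wider representation, a prior, an initialization for fine-tuning, or a network that learns in context. The underlying question is therefore more general:

> *Can a metalearner discard its training data without losing the benefit of it? If so, how large a model must it keep?*

For a single task in the PAC model, one hypothesis from the class is enough. For multitask learning, one representation and the $t$ heads are enough. We show that metalearning is different. For halfspaces over linear representations and $k\ll t\ll dk$, any substantial transfer requires
$$
(\text{model size})\times(\text{number of tasks})\ \gtrsim\ (\text{number of parameters in the representation})^2 .
$$
Thus, when there are fewer tasks than parameters, overparameterization is necessary in the worst case, whatever the architecture or training method.

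### 1.1 Our Results and Techniques

We write $n$ for the number of samples per training task and $m$ for the number of labeled examples from the new task.

**A lower bound for every metalearner.** Our main result places no restriction on the form of the output.

**Theorem 1.1** (Informal version of Theorem 5.1). *Let $\varepsilon\le 1/4$ and $k\le\varepsilon t\le dk/258$. A metalearner for $(\mathcal H_{d,k},\mathcal F_k)$ that has error $\varepsilon$ in the realizable case, using $t$ tasks, any $n$, and $m\le d/24$, must output a model of*
$$\Omega\!\left(\frac{(dk)^2}{\varepsilon t}\right)$$
*bits. The same bound holds for the VC dimension of its class of possible outputs, and for the mutual information between its output and its training set.*

For example, take $k=1$ and $t=\sqrt d$. With the training data, a new task costs $O(\sqrt d)$ examples. With any summary of $o(d^{3/2})$ bits it costs $\Omega(d)$ examples, as it would with no training tasks.

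The same construction bounds the width of a learned linear representation with arbitrary real entries.

**Theorem 1.2** (see Theorem 5.2). *In the same range of parameters, a metalearner that outputs a linear representation with error $\varepsilon$ needs width $\Omega(\min\{d,\ dk^2/(\varepsilon t)\})$.*

The improper learner of [ABB+24] uses $t=O(d)$ tasks. For large $k$ this forces width $\Omega(\min\{d,k^2\})$, while a proper learner has width $k$. So the answer to their question is no.

**Keeping the training set is optimal.** The hard instances can be taken to have sparse inputs, and then the lower bound equals the length of the data.

**Theorem 1.3** (Informal version of Corollary 5.3). *Let $k\ll t\le d$ and $dk/t\gg\log d$. There is a domain of $O(dk/t)$-sparse inputs on which the metalearner of [ABB+24] uses a training set of $O((dk)^2/t)$ bits. Every metalearner with the same $t$, $m$ and error must retain a constant fraction of this amount of information about its training set, even conditioned on the true representation.*

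**A matching upper bound on dense inputs.** Dense training sets are much longer than $(dk)^2/t$. They can be compressed to the optimal size if, within each task, the scores $y(\langle a,Bx\rangle-w)$ lie within a constant factor of one another. Our hard instances have this property, since every score equals $1$.

**Theorem 1.4** (Informal version of Theorem 5.5). *Suppose that scores are bounded in this sense, norms are polynomially bounded, and each head is described by $\ell$ bits. For $\ell\ll t\le dk$, constant error is achievable with a linear representation described by $\tilde O(\ell (dk)^2/t)$ bits, and with $n,m=\tilde O(\ell\, dk/t)$.*

The optimal size is therefore $\tilde\Theta((dk)^2/t)$ for arbitrary heads when $k$ is polylogarithmic. It is also $\tilde\Theta((dk)^2/t)$ for every $k$ when each task follows one of $k$ shared halfspaces. We leave open whether, on dense inputs, the assumption on scores and the factor $\ell=\tilde O(k)$ for arbitrary heads can be removed. None of our upper bounds is claimed to be computationally efficient.

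**General classes.** Beyond dense linear representations the cost can be exponential.

**Theorem 1.5** (see Theorems 6.1 and 6.2). *For finite $\mathcal H,\mathcal F$ and $N\ge2$, a list of $N$ representations achieves error $\varepsilon$ in the realizable case with $t=O\big(\frac{\log|\mathcal H|}{\varepsilon\log N}\big)$ and $m=O\big(\frac{\log(N|\mathcal F|)}{\varepsilon}\big)$. In the worst case, no model of the same size needs asymptotically fewer tasks. In particular, $\sigma$-sparse linear representations have $O(\sigma\log d)$ bits, but metalearning them with $t,m\ll\sigma$ requires a model of $\Omega(d)$ bits.*

**Techniques.** In the lower bound, the labels of each task form one column of a random table. That column and many decoys are absent from the task's own inputs, but appear in the inputs of other tasks. One linear function labels all these tasks: it stores the sum of their label columns and subtracts those that are visible. Training reveals the table but does not reveal which column an unseen task will use. A successful model must therefore fit most of the columns.

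For the upper bound, we process the tasks with a second-order online method, whose state is a center and a $dk\times dk$ matrix. A potential argument shows that a typical task makes a small, low-rank change to this state. About $dk/t$ Gaussian directions then suffice to imitate the change, and the matrix can be discarded.

### 1.2 Related Work

The closest work is [ABB+24], whose model and multitask bounds we use. Alon, Hanneke, Moran and Shalit [AHMS24] show that proper metalearners for nontrivial finite families have error $\Omega(1/t)$. Neither paper gives a lower bound on the size of an improper metalearner.

**Task diversity and overparameterization.** General bounds for representation learning contain a term that decreases only with $t$ [Bax00, MPR16]. Faster rates are known under task diversity [TJJ20, DHK+21], as are sharp rates for subspace estimation [CCK26]. Sun et al. [SNG+21] show that wide representations can help in linear regression models. Our lower bound shows that large models are necessary without distributional assumptions. It relies on the tasks having different input distributions.

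**Memorization.** Feldman [Fel20], Brown et al. [BBF+21], and Feldman, Kornowski and Lyu [FKL25] show that near-optimal accuracy can require memorizing examples from rarely seen subpopulations. As in the latter two works, our argument treats the model as a one-way message from training to prediction. In their constructions the target classifier is itself long enough to account for the model's size. Here it can be exponentially shorter than the model.

**Memory-bounded learning.** Memory lower bounds are known for streaming learners [DKS19, BBS22] and continual learners [CPP22]. They concern working memory during training. We allow unlimited working memory and bound only the final output.

**Borrowed ideas.** Serving several receivers with one sum, from which each cancels what it already knows, is the basic device of index coding and coded caching [BBJK11, MN14]. Section 5.3 combines the log-determinant potential of second-order online learning [CCG05, HAK07] with random projection [AV06]. Theorem 6.1 uses the potential of the halving algorithm [Lit88].

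## 2 Preliminaries

### 2.1 Notation

Labels are $\pm1$, and $\operatorname{sign}(0)=+1$. We write $\operatorname{err}(P,g)$ and $\operatorname{err}(S,g)$ for test and training error, and
$$\operatorname{rep\text{-}err}(\mathfrak Q,h,\mathcal F)=\mathbb E_{P\sim\mathfrak Q}\inf_{f\in\mathcal F}\operatorname{err}(P,f\circ h).$$
The class $\mathcal F^{\otimes t}\circ\mathcal H$ consists of the maps $(j,x)\mapsto f_j(h(x))$ with $h\in\mathcal H$ and $f_1,\dots,f_t\in\mathcal F$. Mutual information is in nats. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides logarithmic factors.

### 2.2 Background

**Fact 2.1** (Fitting random signs). *Let $\xi$ be uniform on $\{\pm1\}^M$.*

1. *Every jointly distributed $v\in\{\pm1\}^M$ satisfies $\mathbb E\langle\xi,v\rangle\le\sqrt{2M\,I(\xi;v)}$* [XR17].
2. *For every binary class $\mathcal G$ and points $\zeta_1,\dots,\zeta_M$, we have $\mathbb E\sup_{g\in\mathcal G}\sum_i\xi_i g(\zeta_i)\le C\sqrt{M\operatorname{VC}(\mathcal G)}$* [Ver18, Section 8.3].

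**Fact 2.2** (Relative deviations; see [AB99]). *If $\mathcal G$ has growth function $\Pi$ and $S\sim P^m$, then*
$$\mathbb E\sup_{g\in\mathcal G}\big(\operatorname{err}(P,g)-2\operatorname{err}(S,g)\big)\le \frac{C\log(2\Pi(2m))}{m}.$$

**Fact 2.3** (Inverse Wishart mean; see [Mui82]). *If $\Gamma$ is a $\nu\times K$ standard Gaussian matrix and $K\ge\nu+2$, then $\mathbb E(\Gamma\Gamma^\top)^{-1}=I_\nu/(K-\nu-1)$.*

**Fact 2.4** ([ABB+24]). $\operatorname{VC}(\mathcal F_k^{\otimes t}\circ\mathcal H_{d,k})=O(k(d+t))$.

## 3 The Metalearning Model

A metadistribution $\mathfrak Q$ is *realizable* by $(\mathcal H,\mathcal F)$ if there is an $h\in\mathcal H$ such that almost every $P\sim\mathfrak Q$ has an $f\in\mathcal F$ with $\operatorname{err}(P,f\circ h)=0$.

**Definition 3.1** (Metalearner). A *model* is a function $A(S,x)\in\{\pm1\}$ of $m$ labeled examples $S$ and a query $x$. A *metalearner* receives $\mathbf S=(S_1,\dots,S_t)$, where $P_j\sim\mathfrak Q$ and $S_j\sim P_j^n$ independently for each $j$. It outputs, possibly at random, a model $\hat A$ from a class $\mathcal A$ fixed in advance. Its *error* on $\mathfrak Q$ is
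$$\Pr[\hat A(S,x)\ne y],\qquad P\sim\mathfrak Q,\quad (S,(x,y))\sim P^{m+1},$$
where the probability includes training. A randomized model takes its seed as an additional input.

This is the general metalearning model of [ABB+24], with error measured in expectation. A learner with error at most $\varepsilon$ with probability $1-\delta$ has expected error at most $\varepsilon+\delta$.

**Definition 3.2** (Size). The metalearner *has size $s$ bits* if $|\mathcal A|\le2^s$.

Only the part of the model that depends on the data is counted, and specialization may use unlimited computation. We prove lower bounds on $\operatorname{VC}(\mathcal A)$ and on $I(\hat A;\mathbf S)$, both of which are at most $s$. The first remains meaningful for real parameters. For instance, if $\mathcal A$ is computed by a ReLU network with $N$ weights, then $\operatorname{VC}(\mathcal A)=O(N\cdot\text{depth}\cdot\log N)$ [BHLM19].

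Our benchmark is the metalearner that keeps its data.

**Theorem 3.3** ([ABB+24]). *For every $t$ and $\varepsilon\le1/4$, there is a metalearner whose model is determined by $\mathbf S$ and which has error at most $\varepsilon$ on all metadistributions realizable by $(\mathcal H_{d,k},\mathcal F_k)$, with*
$$n=m=O\!\left(\Big(\frac{dk}{t}+k\Big)\frac{\log(1/\varepsilon)}{\varepsilon}\right).$$

The model inserts the new sample at a random position among the stored ones and runs a multitask learner on all $t+1$ tasks. By exchangeability, its expected error on the new task is the expected average error of the multitask learner.

## 4 Lower Bounds on Model Size

### 4.1 Warm Up and Techniques Overview

Consider a table of random signs with $p$ rows. Its columns are divided into $q$ panels of $L$ columns each, and one column in each panel is secretly selected. An example for task $j$ is a random row. The input gives the row's index and all of its entries outside panel $j$. The label is the entry in the selected column of panel $j$.

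In isolation, task $j$ costs about $p$ examples, because its labels are independent of its inputs. Any other task reveals all of panel $j$, after which about $\log L$ examples identify the selected column.

One linear function labels all $q$ tasks. For each row it stores the sum of the $q$ selected entries, and it subtracts the $q-1$ of them that appear in the input. This takes only $p+q$ nonzero weights.

If $t\ll q$, the new task has probably not been seen, so the metalearner knows nothing about its selected column. The model must be ready for all $L$ candidates, which comprise $Lp$ random bits. Choosing $p\approx qL\approx d$ and $q\approx t$ gives $d^2/t$.

### 4.2 The Hard Metadistribution

Fix positive integers $k,g,p,q,L$ and a probability $\pi\in(0,1]$. Choose $g$ disjoint blocks of $p+qL$ coordinates in $[d]$. Each block has $p$ *address coordinates*, indexed by $r\in[p]$, and $qL$ *table coordinates*, indexed by $(j,l)\in[q]\times[L]$.

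For each *group* $\alpha=(i,b)\in[k]\times[g]$, independently draw a uniform table $T_\alpha\in\{\pm1\}^{q\times L\times p}$ and uniform selectors $u_{\alpha,1},\dots,u_{\alpha,q}\in[L]$.

Define $x_{\alpha,j,r}\in\{0,\pm1\}^d$ as follows:

- It is zero outside block $b$.
- Its address part is the standard basis vector $e_r$.
- Its table coordinate $(j',l)$ is $T_\alpha[j',l,r]$ if $j'\ne j$, and is $0$ if $j'=j$.

Task $P_{\alpha,j}$ draws $r$ uniformly from $[p]$ and outputs
$$\big(x_{\alpha,j,r},\ T_\alpha[j,u_{\alpha,j},r]\big).$$
With probability $\pi$, the metadistribution $\mathfrak Q_{T,u}$ draws one of these $kgq$ *table tasks* uniformly. Otherwise it draws the trivial task concentrated on $(0,+1)$.

**Lemma 4.1.** *There is an integer matrix $B\in[-q,q]^{k\times d}$ such that $(Bx)_i=y$ for every example of every task in a group $(i,b)$. Each row of $B$ has at most $g(p+q)$ nonzero entries. In particular, $\mathfrak Q_{T,u}$ is realizable by $(\mathcal H_{d,k},\mathcal F_k)$.*

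*Proof.* Let $\alpha=(i,b)$. In row $i$ and block $b$, put weight $\sum_{j'}T_\alpha[j',u_{\alpha,j'},r]$ on address coordinate $r$, and weight $-1$ on each table coordinate $(j',u_{\alpha,j'})$. All other weights are zero. Then
$$(Bx_{\alpha,j,r})_i=\sum_{j'}T_\alpha[j',u_{\alpha,j'},r]-\sum_{j'\ne j}T_\alpha[j',u_{\alpha,j'},r]=T_\alpha[j,u_{\alpha,j},r].$$
Use the head $(a,w)=(e_i,0)$ for these tasks and $(0,-1)$ for the trivial task. ∎

### 4.3 Accurate Models Fit Random Signs

In this subsection, probabilities and mutual information include the draw of $(T,u)$. Put
$$M=kgLp .$$
The *advantage* of a metalearner is $\mathbb E[y\,\hat A(S,x)]$, conditioned on the new task being a table task.

**Lemma 4.2.** *For every $n$, the advantage of any metalearner is at most*
$$\frac{2\pi t}{kgq}+\frac mp+\min\left\{\sqrt{\frac{2I(\hat A;\mathbf S)}{M}},\ C\sqrt{\frac{\operatorname{VC}(\mathcal A)}{M}}\right\}.$$

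*Proof.* Let $(\alpha^*,J)$ index the new task. Let $r_1,\dots,r_m$ be the addresses of its labeled examples and $r^*$ the address of the query. For each group $\alpha$ and column $l$, define
$$S_{\alpha,l}=\big((x_{\alpha,J,r_i},\,T_\alpha[J,l,r_i])\big)_{i\le m},\qquad \zeta_{\alpha,l,r}=(S_{\alpha,l},\,x_{\alpha,J,r}).$$
Set $\phi(l)=T_{\alpha^*}[J,l,r^*]\,\hat A(\zeta_{\alpha^*,l,r^*})$. The advantage is $\mathbb E\,\phi(u_{\alpha^*,J})$.

*Step 1: replace the selected column by a random one.* Let $\mathcal E$ be the event that $(\alpha^*,J)$ is not the index of any training task. Then $\Pr[\mathcal E^c]\le\pi t/(kgq)$.

No input depends on the selectors, and $u_{\alpha^*,J}$ affects only the labels of its own task. Hence, on $\mathcal E$, this selector is uniform conditioned on the tables, all task indices and addresses, the training set, and $\hat A$. For an independent uniform $U\in[L]$, it follows that
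$$\mathbb E[\mathbf 1_{\mathcal E}\,\phi(u_{\alpha^*,J})]=\mathbb E[\mathbf 1_{\mathcal E}\,\phi(U)].$$
Since $|\phi|\le1$, the advantage is at most $\mathbb E\,\phi(U)+2\pi t/(kgq)$.

*Step 2: remove the observed addresses.* The triple $(\alpha^*,U,r^*)$ is uniform and independent of $(T,J,r_1,\dots,r_m,\hat A)$. Therefore
$$\mathbb E\,\phi(U)=\frac1M\,\mathbb E\sum_{\alpha,l,r}T_\alpha[J,l,r]\,\hat A(\zeta_{\alpha,l,r}).$$
The terms with $r\in\{r_1,\dots,r_m\}$ contribute at most $m/p$. For the remaining terms, collect the entries $T_\alpha[J,l,r]$ in a vector $\xi$ and the predictions $\hat A(\zeta_{\alpha,l,r})$ in a vector $v$. Both have length at most $M$, and
$$\mathbb E\,\phi(U)\le \frac mp+\frac{\mathbb E\langle\xi,v\rangle}{M}.$$

*Step 3: apply Fact 2.1.* Let $Z$ consist of $J$, the addresses $r_1,\dots,r_m$, the model's seed, and all table entries outside $\xi$. Given $Z$, the vector $\xi$ is uniform. Moreover, $Z$ determines every point $\zeta_{\alpha,l,r}$: the inputs $x_{\alpha,J,r}$ omit panel $J$, and the labels in $S_{\alpha,l}$ are at observed addresses.

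Applying Fact 2.1(2) conditionally on $Z$ gives $\mathbb E\langle\xi,v\rangle\le C\sqrt{M\operatorname{VC}(\mathcal A)}$. Fact 2.1(1) and Jensen's inequality give $\mathbb E\langle\xi,v\rangle\le\sqrt{2M\,I(\xi;v\mid Z)}$. Finally, $v$ is a function of $(\hat A,Z)$, and $(\xi,Z)\to\mathbf S\to\hat A$ is a Markov chain. So
$$I(\xi;v\mid Z)\le I(\xi,Z;\hat A)\le I(\mathbf S;\hat A).\qquad∎$$

The lemma remains true if the model is also given the exact input distribution of the new task, since $Z$ determines that distribution for each group.

Step 1 also shows how to extract what is memorized. When prompted with $m$ entries of a random column, an accurate model predicts its other entries better than chance, although that column is unlikely to label any task.

**Lemma 4.3.** *Suppose that a metalearner outputs a representation $\hat h$ from an arbitrary class $\mathcal H'$, and that the new task is given its best head from a class $\mathcal F'$. Then the advantage is at most*
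$$\frac{2\pi t}{kgq}+C\sqrt{\frac{\operatorname{VC}(\mathcal F'^{\otimes kgL}\circ\mathcal H')}{M}}.$$

*Proof.* Apply Step 1 to
$$\phi(l)=\sup_{f\in\mathcal F'}\frac1p\sum_rT_{\alpha^*}[J,l,r]\,f(\hat h(x_{\alpha^*,J,r})).$$
For this function,
$$\mathbb E\,\phi(U)\le\frac1M\,\mathbb E\sup_{h\in\mathcal H',\ f_{\alpha,l}\in\mathcal F'}\ \sum_{\alpha,l,r}T_\alpha[J,l,r]\,f_{\alpha,l}(h(x_{\alpha,J,r})).$$
Condition on $J$ and on all panels other than $J$. The inputs are then fixed and the $M$ signs are uniform, so Fact 2.1(2) applies. ∎

**Corollary 4.4.** *Let $\varepsilon\le1/4$, $\pi=4\varepsilon$, and $kgq\ge64\varepsilon t$.*

1. *If $m\le p/8$ and the error is at most $\varepsilon$, then $I(\hat A;\mathbf S)\ge M/32$ and $\operatorname{VC}(\mathcal A)\ge cM$.*
2. *If $\mathbb E\operatorname{rep\text{-}err}(\mathfrak Q_{T,u},\hat h,\mathcal F')\le\varepsilon$, then $\operatorname{VC}(\mathcal F'^{\otimes kgL}\circ\mathcal H')\ge cM$.*

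*Proof.* The error on table tasks is at most $\varepsilon/\pi=1/4$, so the advantage is at least $1/2$. The term $2\pi t/(kgq)$ is at most $1/8$, and in the first case so is $m/p$. The last term in the corresponding lemma is therefore at least $1/4$. ∎

## 5 Bounds for Halfspaces over Linear Representations

### 5.1 Lower Bounds on Size and Width

For an integer $\rho\le d$, fix $\lfloor d/\rho\rfloor$ disjoint intervals of $\rho$ coordinates. Let $\mathcal X_\rho$ be the set of vectors in $\{0,\pm1\}^d$ supported on one of them. Thus $\mathcal X_d=\{0,\pm1\}^d$.

**Theorem 5.1.** *Let $\varepsilon\in(0,1/4]$ and $\lambda=dk/(\varepsilon t)$, and suppose that $\min\{\rho,\lambda\}\ge258$. Consider a metalearner with $t$ tasks, any $n$, and $m\le\rho/24$. If it has error at most $\varepsilon$ on every metadistribution with inputs in $\mathcal X_\rho$ that is realizable by $(\mathcal H_{d,k},\mathcal F_k)$, then*
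$$\operatorname{VC}(\mathcal A)=\Omega(dk\min\{\rho,\lambda\}).$$
*There is also a distribution over such metadistributions, independent of the learner, under which $I(\hat A;\mathbf S)=\Omega(dk\min\{\rho,\lambda\})$.*

*Proof.* Set
$$g=\lfloor d/\rho\rfloor,\qquad p=\lfloor\rho/2\rfloor,\qquad q=\Big\lceil\frac{64\varepsilon t}{kg}\Big\rceil,\qquad L=\Big\lfloor\frac{\rho}{2q}\Big\rfloor.$$
Since $p+qL\le\rho$, each block fits in one interval. We have $g\ge d/(2\rho)$ and $p\ge\rho/3$. Hence $m\le p/8$ and $q\le1+128\rho/\lambda$, and so
$$\frac{\rho}{2q}\ge\frac1{2/\rho+256/\lambda}\ge\frac{\min\{\rho,\lambda\}}{258}\ge1.$$
It follows that $L\ge\min\{\rho,\lambda\}/516$ and $M=kgLp\ge dkL/6$. Apply Lemma 4.1 and Corollary 4.4(1). ∎

Theorem 1.1 is the case $\rho=d$.

**Theorem 5.2.** *Let $\varepsilon\in(0,1/4]$ and $\lambda=dk/(\varepsilon t)$, with $\min\{d,\lambda\}\ge258$. Suppose that a metalearner with $t$ tasks and any $n$ outputs $\hat h\in\mathcal H_{d,W}$ with $\mathbb E\operatorname{rep\text{-}err}(\mathfrak Q,\hat h,\mathcal F_W)\le\varepsilon$ for every $\mathfrak Q$ realizable by $(\mathcal H_{d,k},\mathcal F_k)$. Then $W=\Omega(\min\{d,k\lambda\})$.*

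*Proof.* Use the preceding parameters with $\rho=d$, so that $g=1$ and $M\ge kLd/3$. Corollary 4.4(2) and Fact 2.4 give $W(d+kL)\ge c\,kLd$. Thus $W=\Omega(\min\{d,kL\})$. The claim follows from $L\ge\min\{d,\lambda\}/516$. ∎

### 5.2 Optimality of Keeping the Training Set

**Corollary 5.3.** *There are constants $C_0,C$ for which the following holds. Let $Ck\le t\le\min\{d,\ dk/(C\log d)\}$, and put $m=\lceil C_0dk/t\rceil$ and $\rho=24m$. Consider metalearning $(\mathcal H_{d,k},\mathcal F_k)$ on $\mathcal X_\rho$ to error $1/4$ in the realizable case, with these values of $t$ and $m$.*

1. *The learner of Theorem 3.3 succeeds with $n=m$, and its entire training set has $O((dk)^2/t)$ bits.*
2. *Under the distribution of Theorem 5.1, every successful learner has $I(\hat A;\mathbf S\mid B)=\Omega((dk)^2/t)$, where $B$ is the matrix of Lemma 4.1.*

*In particular, the optimal size is $\Theta((dk)^2/t)$ bits.*

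*Proof.* Since $t\le d$, we have $k\le dk/t$, so Theorem 3.3 applies for a suitable $C_0\ge1$. For large enough $C$, we have $\max\{258,\log d\}\le\lambda\le\rho\le d$, where $\lambda=4dk/t$.

One example takes $O(\rho+\log d)=O(dk/t)$ bits, and there are $tn=O(dk)$ examples. This proves the first claim.

Theorem 5.1 gives $I(\hat A;\mathbf S)=\Omega((dk)^2/t)$. In its construction $q\le1+128\rho/\lambda=O(C_0)$, so $B$ has entropy $H(B)=O(dk)$. Finally,
$$I(\hat A;\mathbf S\mid B)\ge I(\hat A;\mathbf S)-H(B),$$
and the first term dominates because $dk/t\ge C\log d$. ∎

### 5.3 A Matching Upper Bound for Bounded Scores

**Definition 5.4.** Let $\kappa\ge1$ and $R\ge2$, and let $\Lambda$ be a finite set of heads $(a,w)$ with $\|a\|\le R$. A metadistribution is *$(\Lambda,\kappa,R)$-bounded* if there is a matrix $B$ with $\|B\|_F\le R$ such that every task has a head $(a,w)\in\Lambda$ for which, almost surely,
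$$\|x\|\le R\qquad\text{and}\qquad 1\le y(\langle a,Bx\rangle-w)\le\kappa .$$

The dependence on $R$ will be logarithmic, so this is not a large-margin assumption. For $k\le d$, the hard instances of Section 4 are bounded with $|\Lambda|=k+1$, $\kappa=1$ and $R=d^2$.

Arbitrary real heads with $\|a\|\le R$ are also covered. They satisfy $|w|\le R^3+\kappa$, so we can round them to a finite grid, changing every score by at most $1/2$, and then double them. This gives $\log|\Lambda|=O(k\log(k\kappa R))$ and increases $\kappa$ and $R$ by constant factors.

**Theorem 5.5.** *Let $\varepsilon\in(0,1/2)$, $\ell=\log_2(2|\Lambda|)$ and $t\ge C\ell/\varepsilon$. For some*
$$K=O\!\left(1+\frac{\kappa^2\ell\,dk\log R}{\varepsilon^2t}\right),$$
*there is a metalearner with error at most $\varepsilon$ on all $(\Lambda,\kappa,R)$-bounded metadistributions, with $m=\tilde O((K+\ell)/\varepsilon)$ and $n=m+1$. It outputs a linear representation of width $k(K+1)$, over which the new task fits a halfspace. Its size is $O(dkK\log(dkK\kappa R/\varepsilon))$ bits.*

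We first suppose that the heads $(a_j,w_j)$ of $\tau$ training tasks are known. Put $D=dk$ and identify $k\times d$ matrices with vectors in $\mathbb R^D$. To an example $(x,y)$ of task $j$, associate $z=y\,a_jx^\top$. Then $\|z\|\le R^2$, and the example's score under a matrix $B'$ is $\langle z,B'\rangle-yw_j$. Write $\|v\|_V^2=v^\top Vv$.

Start with $\mu_1=0$ and $V_1=R^{-2}I_D$. For $j=1,\dots,\tau$, do the following.

1. Let $\mu_{j+1}$ be the projection of $\mu_j$, in the norm $\|\cdot\|_{V_j}$, onto the set of matrices that give every example of $S_j$ a score in $[1,\kappa]$. This set is closed and convex, and it contains $B$.
2. Set $V=V_j$. While some example of $S_j$ has $z^\top V^{-1}z>1$, add $zz^\top$ to $V$. Call the result $V_{j+1}$.

Let $\delta_j=\mu_{j+1}-\mu_j$, and let $\nu_j$ be the number of additions made for task $j$.

**Lemma 5.6.** *We have $\sum_j\nu_j\le14D\log_2R$ and $\sum_j\|\delta_j\|_{V_j}^2\le1+\kappa^2\sum_j\nu_j$. Also, $\|\mu_j\|\le\operatorname{poly}(D,\kappa,R)$ for all $j$.*

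*Proof.* Each addition at least doubles $\det V$. After $N$ additions, the inequality of arithmetic and geometric means gives
$$2^N\le\frac{\det V}{\det V_1}\le\Big(1+\frac{NR^6}{D}\Big)^D.$$
Since $1+x\le2^{1+x/2}$ for $x\ge0$, this implies $N/D\le2+12\log_2R\le14\log_2R$.

Let $\Phi_j=\|B-\mu_j\|_{V_j}^2$, so that $\Phi_1\le1$. Projection onto a convex set containing $B$ gives
$$\|B-\mu_{j+1}\|_{V_j}^2\le\Phi_j-\|\delta_j\|_{V_j}^2.$$
Both $B$ and $\mu_{j+1}$ give scores in $[1,\kappa]$ on $S_j$, so each added $z$ has $\langle z,B-\mu_{j+1}\rangle^2\le\kappa^2$. Hence
$$\Phi_{j+1}\le\Phi_j-\|\delta_j\|_{V_j}^2+\kappa^2\nu_j.$$
Summing proves the second claim and bounds every $\Phi_j$ by $1+14\kappa^2D\log_2R$. The last claim follows from $V_j\succeq R^{-2}I_D$. ∎

Draw an independent $D\times K$ standard Gaussian matrix $\Gamma$, where $K\ge8$. The *$j$-th sketch* consists of $\mu_j$ and the columns $G_1,\dots,G_K$ of $V_j^{-1/2}\Gamma$. It depends only on $\Gamma$ and the tasks before $j$.

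Round all entries of the sketch to multiples of $\eta=1/(8R^2\sqrt{DK})$. If any entry exceeds a fixed cap in absolute value, replace the sketch by zero. The Gaussian entries have variance at most $R^2$, so by Lemma 5.6 a cap of $\operatorname{poly}(D,K,\kappa,R,1/\varepsilon)$ is exceeded with probability at most $\varepsilon/16$.

The rounded sketch $(\bar\mu,\bar G_1,\dots,\bar G_K)$ has the size stated in the theorem. It defines the class
$$\mathcal G_j=\Big\{x\mapsto\operatorname{sign}\Big(\big\langle a,\big(\bar\mu+\textstyle\sum_i\theta_i\bar G_i\big)x\big\rangle-w\Big):(a,w)\in\Lambda,\ \theta\in\mathbb R^K\Big\}.$$
These are halfspaces over the representation obtained by stacking the $K+1$ matrices.

**Lemma 5.7.** *For fixed training data and every $j\le\tau$,*
$$\mathbb E_\Gamma\min_{g\in\mathcal G_j}\operatorname{err}(S_j,g)\le\frac{4\nu_j+10\|\delta_j\|_{V_j}^2}{K}+\frac{\varepsilon}{16}.$$

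*Proof.* The bound is trivial if $\nu_j>K/4$, so assume otherwise. Put $\tilde\delta=V_j^{1/2}\delta_j$ and $\tilde z=V_j^{-1/2}z$. Let $E$ be the span of $\tilde\delta$ and the $\nu_j$ added vectors $\tilde z$, and let $\mathsf P$ be the orthogonal projection onto $E$.

The matrix $V_j^{-1/2}V_{j+1}V_j^{-1/2}$ preserves $E$ and is the identity on $E^\perp$. By the stopping rule, every example of $S_j$ therefore satisfies
$$\|(I-\mathsf P)\tilde z\|^2\le z^\top V_{j+1}^{-1}z\le1.$$

Let $\theta$ be the solution of $\mathsf P\Gamma\theta=\tilde\delta$ of least norm. We have $K-\dim E-1\ge K-\nu_j-2\ge K/2$. So Fact 2.3, in an orthonormal basis of $E$, gives
$$\mathbb E\|\theta\|^2\le 2\|\delta_j\|_{V_j}^2/K.$$

The scores of an example under $\mu_j+\sum_i\theta_iG_i$ and under $\mu_{j+1}$ differ by
$$\langle\tilde z,\Gamma\theta-\tilde\delta\rangle=\langle(I-\mathsf P)\tilde z,\ (I-\mathsf P)\Gamma\theta\rangle.$$
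The vector $\theta$ depends only on $\mathsf P\Gamma$, which is independent of $(I-\mathsf P)\Gamma$. The difference therefore has second moment at most $\mathbb E\|\theta\|^2$. By Markov's inequality, except with probability $5\,\mathbb E\|\theta\|^2$, its magnitude is at most $1/2$ and $\|\theta\|\le1$.

In that case, provided the cap is not exceeded, rounding changes the score by at most $R^2\sqrt D\,\eta(1+\sqrt K)\le1/4$. The score under $\mu_{j+1}$ is at least $1$, so the hypothesis with parameters $(a_j,w_j,\theta)$ labels the example correctly. Average over $S_j$. ∎

*Proof of Theorem 5.5.* Let $\tau=\lfloor c\varepsilon t/\ell\rfloor$ for a small constant $c$, so that $1\le\tau\le t/2$. Run the procedure on $m$ examples from each of the first $\tau$ tasks. Let $A_j$ be the model that minimizes training error over $\mathcal G_j$.

*With the true heads.* Take $K=8+\lceil C\kappa^2D\log R/(\varepsilon\tau)\rceil$. Lemmas 5.6 and 5.7 give
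$$\frac1\tau\sum_{j\le\tau}\mathbb E\min_{g\in\mathcal G_j}\operatorname{err}(S_j,g)\le\frac\varepsilon8.$$
Task $j$ is independent of $\mathcal G_j$, so it is distributed as a new task for $A_j$. For each fixed $(a,w)$, the hypotheses in $\mathcal G_j$ are homogeneous halfspaces in $K+1$ features. The growth function of $\mathcal G_j$ at $2m$ is thus at most $|\Lambda|(2m+1)^{K+1}$. By Fact 2.2, the expected error of $A_j$, averaged over $j$, is at most
$$\frac\varepsilon4+\frac{C(\ell+K\log(2m))}{m}\le\frac\varepsilon3$$
for some $m=\tilde O((K+\ell)/\varepsilon)$.

*Without the heads.* Run the procedure for every sequence in $\Lambda^\tau$, using the zero sketch whenever a projection is undefined. This yields at most $\tau|\Lambda|^\tau\le2^{\ell\tau}$ candidate models. They include the models $A_j$ for the true heads, so the best candidate has expected error at most $\varepsilon/3$.

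Evaluate every candidate on the other $t-\tau$ tasks, using $m$ examples of each task for specialization and one as the query. Output a candidate with the fewest mistakes. Fact 2.2, applied to this finite class, bounds its expected error by $2\varepsilon/3+C\ell\tau/t\le\varepsilon$. Only the chosen sketch is stored. ∎

Suppose that $\varepsilon\le1/4$ and $\kappa$ are constant, $R\ge d^2$ is polynomial in $d$, and $\ell$ is polylogarithmic, with $\Lambda$ containing the heads of Lemma 4.1. For $k\operatorname{polylog}d\le t\le c\,dk$, Theorem 5.5 uses $m\le d/24$. Together with the proof of Theorem 5.1, it shows that the least size at which $d/24$ specialization samples suffice is $\tilde\Theta((dk)^2/t)$.

## 6 Bounds for Finite Classes

**Theorem 6.1.** *Let $\mathcal H$ and $\mathcal F$ be finite, and let $N\ge2$. There is a metalearner of size $N\log_2|\mathcal H|$ bits, with $n=m$, whose error on every realizable metadistribution is at most*
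$$\frac{2\ln|\mathcal H|}{t\ln N}+\frac{1+\ln(N|\mathcal F|)}{m}.$$

*Proof.* Let $\mathcal V_j$ be the set of $h\in\mathcal H$ for which each of $S_1,\dots,S_j$ is realizable by $\mathcal F\circ h$. These sets are nested and almost surely nonempty. The ratios $\beta_j=|\mathcal V_j|/|\mathcal V_{j-1}|$ therefore satisfy $\sum_{j\le t}\ln(1/\beta_j)\le\ln|\mathcal H|$.

The learner draws $J$ uniformly from $[t]$ and stores $N$ independent uniform members $h_1,\dots,h_N$ of $\mathcal V_{J-1}$. Given a new sample, the model uses a consistent $f\circ h_i$ if there is one.

The new sample has the same joint distribution with the list as $S_J$ does. So no consistent hypothesis exists with probability $\mathbb E(1-\beta_J)^N$. We claim that
$$(1-\beta)^N\le\frac{2\ln(1/\beta)}{\ln N}\qquad\text{for all }\beta\in(0,1].$$
If $\beta\le N^{-1/2}$, the right side is at least $1$. Otherwise, use $1-\beta\le\ln(1/\beta)$ and $(1-\beta)^{N-1}\le e^{-(N-1)/\sqrt N}\le1/N$. Averaging over $J$ gives the first term.

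The probability that some consistent hypothesis from the list has error above $\gamma$ is at most $N|\mathcal F|e^{-\gamma m}$. Integrating the minimum of this bound and $1$ over $\gamma$ gives the second term. ∎

For the lower bound, let $\mathcal H^{\mathrm{sp}}_{d,\sigma}$ consist of the maps $x\mapsto\langle b,x\rangle$, where $b$ has at most $\sigma$ nonzero entries, all of them integers in $[-\sigma,\sigma]$. For $\sigma\le d$, we have $\log|\mathcal H^{\mathrm{sp}}_{d,\sigma}|=O(\sigma\log d)$.

**Theorem 6.2.** *Let $\sigma\le d/2$ be even and $\varepsilon\le1/4$. Suppose that $t\le\sigma/(128\varepsilon)$ and $m\le\sigma/16$. For any $n$, a metalearner with error at most $\varepsilon$ on all metadistributions realizable by $(\mathcal H^{\mathrm{sp}}_{d,\sigma},\{\operatorname{sign}\})$ has $\operatorname{VC}(\mathcal A)=\Omega(d)$, and hence size $\Omega(d)$ bits.*

*Proof.* In Section 4.2, take $k=g=1$, $p=q=\sigma/2$ and $L=\lfloor(d-p)/q\rfloor$. By Lemma 4.1 the true representation lies in $\mathcal H^{\mathrm{sp}}_{d,\sigma}$. The head $\operatorname{sign}$ labels every task correctly, including the trivial one. We have $M=Lp=Lq\ge d-\sigma\ge d/2$, and Corollary 4.4(1) applies. ∎

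To compare the two theorems, take $d$ large with $\sigma^2\le d\le2^{c\varepsilon\sigma}$, and let $N=\lceil d^{1/3}\rceil$. Theorem 6.1 achieves error $\varepsilon$ with $o(d)$ bits, $m\le\sigma/16$, and $O(\log|\mathcal H|/(\varepsilon\log N))=O(\sigma/\varepsilon)$ tasks. Theorem 6.2 shows that every metalearner with this size and this $m$ needs $\Omega(\sigma/\varepsilon)$ tasks.
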